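\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[left=1.2in,right=1.2in,top=1in,bottom=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{GYtheorem}{Theorem (G\"u\c{c}l\"ukan and Yal\c{c}{\i}n)}

\def\le{\leqslant}
\def\ge{\geqslant}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\calA{\mathcal{A}}
\def\calL{\mathcal{L}}
\def\calS{\mathcal{S}}
\def\K{\mathsf{K}}
\def\X{\mathsf{X}}
\def\one{\mathbf{1}}
\def\Zt{\widetilde{\Z}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Envy-free division with a prescribed timetable]{Envy-free division of multi-layered cakes\\ with a prescribed timetable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Igarashi and Meunier proved that a cake with $m$ layers can be divided without envy among $q\ge m$ teams of almost equal size when $q$ is a prime power and the preferences are closed. Their division is read off the addition table of $(\Z_p)^k$: only the order and the durations of the columns depend on the preferences. We ask which other Latin rectangles, or \emph{timetables}, can play this role, and we give a complete answer. A timetable works for all closed preferences if and only if it consists of rows of the Cayley table of $(\Z_p)^k$, $\Z_4\times(\Z_2)^k$, $\Z_4\times\Z_4$, or $\Z_9$. In particular, the cyclic timetable with at least two layers works exactly when $q$ is a prime, $4$, or $9$. The list of groups comes from a theorem of G\"u\c{c}l\"ukan and Yal\c{c}{\i}n on Euler classes.

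When $m=q$, we show that the answer does not change under natural restrictions on the preferences. A single monotone Lipschitz valuation, shared by $q$ agents, rules out all other Latin squares simultaneously. So does a sufficiently large population with additive valuations. Finally, for a set of integers $q$ of density one, the cyclic Latin square of order $q$ already fails for $q$ agents with additive valuations.
\end{abstract}

\maketitle

\section{Introduction}
A summer camp runs $m$ workshops all day long and splits its $n$ children into $q$ teams. It has a timetable, with one row for each workshop and one column for each of $q$ periods. Every team appears once in each row and at most once in each column. The director wants to keep this timetable, but she is free to choose the order of the periods, their durations (possibly zero), and the members of the teams. Can she always form teams of almost equal size so that no child would rather be in another team?

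The setting is that of multi-layered cake cutting, introduced by Hosseini, Igarashi, and Searns~\cite{HIS}: each workshop is a layer, and nobody may hold two layers at the same time. Igarashi and Meunier~\cite{IM} proved that an envy-free division, contiguous in each layer, exists for all closed preferences when $q=p^k$ is a prime power and $m\le q\le n$. Their proof answers the director's question positively for particular timetables, namely those made of rows of the addition table of $(\Z_p)^k$. This group is the one required by Volovikov's theorem~\cite{Vol}, and nothing in the problem itself refers to it. One may therefore suspect that any Latin rectangle of prime power order would do, or at least the cyclic one, which is the timetable a camp is most likely to have.

Call a timetable \emph{universal} if the director succeeds for all closed preferences. We determine the universal timetables, for all $m$ and $q$ (Theorem~\ref{thm:main}). They are exactly those made of rows of the Cayley table of one of the groups
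\begin{equation}\label{eq:list}
(\Z_p)^k\quad(p\text{ prime},\ k\ge1),\qquad \Z_4\times(\Z_2)^k\quad(k\ge0),\qquad \Z_4\times\Z_4,\qquad \Z_9\, .
\end{equation}
Thus envy-freeness forces a group structure on the timetable, and it allows some groups that Volovikov's theorem does not cover. With at least two workshops, the cyclic timetable is universal for $4$, $7$, or $9$ teams, and it is not for $8$, $16$, or $25$ teams. Figure~\ref{fig:tables} shows three small examples.

The counterexamples of Theorem~\ref{thm:main} are choice functions, in which the appeal of a piece may depend on the whole division. One could hope that more timetables become usable when the agents have valuations. For Latin squares ($m=q$), we show that this is not so. There is one monotone Lipschitz valuation for which no Latin square outside the list yields $q$ pieces of equal value (Theorem~\ref{thm:identical}). For every large $n$, there are also $n$ agents with additive valuations for whom no such square yields an envy-free division into teams of almost equal size (Theorem~\ref{thm:teams}). When $q$ is not a prime power, these instances rule out every Latin square. Igarashi and Meunier~\cite[Section~6]{IM} asked whether division by $q-1$ long knives can fail for natural valuations; it can, if the division has to follow a timetable.

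Our last result concerns the classical case of $q$ individuals with additive valuations, where our answer is partial. The Cayley table of every sufficiently large group with a given nontrivial quotient outside the list fails in that case too (Theorem~\ref{thm:individuals}). For instance, when $k$ is large, $2^k$ agents with additive valuations can always share $2^k$ layers according to the table of $(\Z_2)^k$, but not always according to that of $\Z_{2^k}$.

\begin{figure}[htb]
\[
\begin{array}{|cccc|}\hline 1&2&3&4\\2&1&4&3\\3&4&1&2\\4&3&2&1\\\hline\end{array}
\qquad\qquad
\begin{array}{|cccc|}\hline 1&2&3&4\\2&3&4&1\\3&4&1&2\\4&1&2&3\\\hline\end{array}
\qquad\qquad
\begin{array}{|ccccc|}\hline 1&2&3&4&5\\2&1&4&5&3\\3&4&5&1&2\\4&5&2&3&1\\5&3&1&2&4\\\hline\end{array}
\]
\caption{Rows are layers, columns are periods, and entries are teams. The first timetable is universal by~\cite{IM}, and the second by Theorem~\ref{thm:main}. The third is not universal although its order is prime: it has a $2\times2$ Latin subsquare, so it is not a table of $\Z_5$.}
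\label{fig:tables}
\end{figure}

\smallskip
\noindent
{\bf Related work}
Besides~\cite{HIS,IM}, multi-layered cakes have been studied by Sanpui~\cite{San}, mainly with respect to proportionality. Kawase, Roy, and Sanpui~\cite{KRS} and Adams and Segal-Halevi~\cite{AS} use Latin squares to assign indivisible items over several rounds. In their problems the rounds are fixed and the square is to be chosen, whereas here the square is given and the periods vary.

For a single layer and agents who may prefer an empty piece, envy-free divisions were obtained by Segal-Halevi~\cite{SH} for three agents, by Meunier and Zerbib~\cite{MZ} for four or a prime number of agents, and by Avvakumov and Karasev~\cite{AK} for prime powers. The last paper also gives counterexamples for all other numbers. This settles the case $m=1$ of our question, and we use these counterexamples in one step of the proof. The approach by chessboard complexes is due to Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{JPZ,PZ}. To our knowledge, the only timetables previously known to be universal were those of~\cite{IM}, and no timetable of prime power order was known to fail.

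The list~\eqref{eq:list} is not ours. Reiner and Webb~\cite{RW}, who studied the bar resolution by means of words without repeated letters, attached a cohomology class to each finite group and asked when it is nonzero. G\"u\c{c}l\"ukan and Yal\c{c}{\i}n~\cite{GY} proved that this happens exactly for the groups~\eqref{eq:list}. Our contribution is to show that this class decides a fair division problem, to deal with the timetables that do not come from a group or that split into blocks, and to realize the counterexamples by valuations.

We borrow several techniques. An obstruction cocycle that is equal to $1$ on all top cells appears in the work of Blagojevi\'c and Ziegler~\cite{BZ} on convex equipartitions. The passage from a topological statement to an assignment is the averaging argument of Gale~\cite{Gale}, in the form given in~\cite{Asada,IM}. Our additive populations are built from pairs of agents who disagree on a single comparison, an idea that goes back to McGarvey~\cite{McG} in voting theory.

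\section{Model}\label{sec:model}
We follow~\cite{IM}, but we say \emph{team} for a set of agents who share a piece, and keep the word \emph{group} for algebra. There are $m$ layers, $q\ge2$ teams, and $n$ agents, with $m\le q\le n$. Each \emph{layer} is a copy of the time interval $[0,1]$. A \emph{layered piece} $\calL$ consists of a finite union of intervals in each layer, and $\mu(\calL)$ denotes its total length. The distance between two layered pieces is the length of their symmetric difference, and pieces at distance zero are identified. A \emph{multi-division} $\calA=(\calA_1,\ldots,\calA_q)$ is a partition of all the layers into $q$ layered pieces. The distance between multi-divisions is the sum of the distances between their pieces. The symmetric group $\calS_q$ acts on multi-divisions by renaming the pieces, and on $\R^q$ by permuting the coordinates.

A \emph{column} is an injective map $\gamma\colon[m]\to[q]$; it gives layer $\ell$ to team $\gamma(\ell)$. An $m\times q$ \emph{timetable} is a set $T$ of $q$ columns such that $\gamma\mapsto\gamma(\ell)$ is a bijection $T\to[q]$ for each $\ell$. In other words, it is a Latin rectangle with unordered columns. A multi-division \emph{follows} $T$ if it is obtained by cutting $[0,1]$ into $q$ periods, possibly of length zero, and using the $q$ columns of $T$ in some order, one in each period. Such a multi-division is feasible and contiguous in the sense of~\cite{HIS,IM}, and it uses $q-1$ long knives.

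Let $G$ be a group of order $q$. We call $T$ a \emph{$G$-timetable} if, for some identification of $[q]$ with $G$ and some injective map $h\colon[m]\to G$, its columns are the maps $\ell\mapsto g\,h(\ell)$ with $g\in G$. For $m=q$, this is the \emph{Cayley table} of $G$. The \emph{cyclic} timetable is given by $G=\Z_q$ and $h(\ell)=\ell$. A group is \emph{listed} if it is isomorphic to one in~\eqref{eq:list}, and a timetable is \emph{listed} if it is a $G$-timetable for some listed $G$.

Join two teams when they appear in a common column of $T$. The connected components of this graph are the \emph{blocks} of $T$. The columns with entries in a block $B$ form a timetable $T_B$ on $B$. We say that $T$ is \emph{connected} if it has one block. Latin squares are connected, and so are cyclic timetables with $m\ge2$.

Agent $i$ has a \emph{choice function} $c_i$, which selects a nonempty set $c_i(\calA)\subseteq[q]$ of \emph{preferred} pieces and satisfies $c_i(\tau\calA)=\tau(c_i(\calA))$ for $\tau\in\calS_q$. Her preferences are \emph{closed} if each set $\{\calA\mid j\in c_i(\calA)\}$ is closed. We call her \emph{hungry} if she never prefers a piece of length zero, which implies the condition of the same name in~\cite{IM}. A multi-division is \emph{envy-free} if every agent can be assigned to a preferred piece so that each piece receives $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$ agents. This condition on the sizes is part of the definition throughout the paper. A timetable is \emph{universal} if, for every $n\ge q$ and all closed preferences, some envy-free multi-division follows it.

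A \emph{valuation} $v$ assigns a real number to each layered piece, and an agent with a valuation prefers the pieces of largest value. It is \emph{monotone} if it is nondecreasing under inclusion, and \emph{Lipschitz} if it is Lipschitz for the distance above. It is \emph{additive} if it is the integral of a bounded nonnegative density on the layers. Additive valuations are monotone and Lipschitz, and Lipschitz valuations give closed preferences.

We use standard facts about mapping degrees, Euler classes, and equivariant obstruction theory; for the latter, see~\cite[Section~II.3]{tD}.

\section{Universal timetables}\label{sec:universal}
The following theorem is our main result. As in~\cite{IM}, the positive part allows a \emph{birthday agent}, who is not consulted and may take any piece.

\begin{theorem}\label{thm:main}
A timetable $T$ is universal if and only if it is listed. More precisely:
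\begin{itemize}
\item If $T$ is listed, then for any $n\ge q$ agents with closed preferences there is a multi-division following $T$ with this property: whichever piece the birthday agent takes, the other agents can be assigned to preferred pieces so that the sizes of the teams differ by at most one.
\item If $T$ is not listed, then there are $q$ agents with closed preferences for whom no envy-free multi-division follows $T$. If moreover $T$ is connected, these agents can be chosen identical and hungry.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:cyclic}
For $2\le m\le q$, the $m\times q$ cyclic timetable is universal if and only if $q$ is a prime, $4$, or $9$.
\end{corollary}

The reason why groups appear is that any $q-1$ columns of a timetable determine the last one. The multi-divisions following $T$ form a complex of dimension $q-1$, and the obstruction to a counterexample is computed from its cells of dimensions $q-1$ and $q-2$. Two such cells describe the same divisions, up to the names of the pieces, only when they differ by a symmetry of the whole timetable. For a connected timetable, the obstruction is then an Euler class of its group of symmetries. Disconnected timetables need separate constructions, because their symmetries need not act freely.

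\subsection{Tools from group cohomology}\label{sec:tools}
Let $D\subset\R^q$ be the line spanned by $\one=(1,\ldots,1)$. A subgroup $G$ of $\calS_q$ acts on $\R^q/D$. This representation has an Euler class
\[
e(G)\in H^{q-1}(G;\Zt)\, ,
\]
where $\Zt$ denotes the integers with $G$ acting by the sign of the permutations. If $G$ is not transitive, the representation has a nonzero invariant vector, and so $e(G)=0$. An abstract group is regarded as acting on itself by left translation; then $\R^q/D$ is its reduced regular representation. We use the main result of~\cite{GY}.

\begin{GYtheorem}
Let $G$ be a nontrivial finite group. The twisted integral Euler class $e(G)$ of its reduced regular representation is nonzero if and only if $G$ is listed.
\end{GYtheorem}

For example, let $q$ be odd. The reduced regular representation of $\Z_q$ is the sum of the complex characters $\chi,\chi^2,\ldots,\chi^{(q-1)/2}$, with $\chi$ faithful. Hence $e(\Z_q)$ is $\left(\frac{q-1}2\right)!$ times a generator of $H^{q-1}(\Z_q;\Z)\cong\Z_q$, which is nonzero exactly when $q$ is a prime or $9$. We need one more fact about the two isolated groups of the list.

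\begin{lemma}\label{lem:divisible}
The class $e(\Z_9)$ is divisible by $3$, and the class $e(\Z_4\times\Z_4)$ is divisible by $2$.
\end{lemma}
\begin{proof}
The first class is $4!$ times a generator. The reduction of the second modulo $2$ is the top Stiefel--Whitney class of the representation. This representation contains the three nontrivial real characters, whose first Stiefel--Whitney classes are $a$, $a'$, and $a+a'$ for a basis $a,a'$ of $H^1(\Z_4\times\Z_4;\Z_2)$. The homomorphisms $a$ and $a'$ lift to $\Z_4$, so their Bocksteins $a^2$ and $a'^2$ vanish. Thus $aa'(a+a')=0$, and the Euler class is zero modulo $2$.
\end{proof}

\subsection{Encoding divisions by words}\label{sec:words}
A \emph{word} of $T$ is a nonempty sequence of distinct columns of $T$. It is \emph{full} if its length is $q$, and \emph{almost full} if its length is $q-1$. A multi-division following $T$ is described in a unique way by a word and by positive durations summing to $1$. These multi-divisions therefore form a compact cell complex $\K_T$, with one simplex of dimension $k-1$ for each word of length $k$; faces are obtained by deleting columns. This is the \emph{complex of injective words} on $q$ letters. It is homotopy equivalent to a wedge of $(q-1)$-spheres~\cite{Far,BW}, and in particular it is $(q-2)$-connected.

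A permutation $\tau\in\calS_q$ turns $T$ into the timetable $\tau T=\{\tau\circ\gamma\mid\gamma\in T\}$. We set
\[
\Aut(T)=\{\tau\in\calS_q\mid\tau T=T\}\qquad\text{and}\qquad\X_T=\bigcup_{\tau\in\calS_q}\K_{\tau T}\, .
\]
The words of $\X_T$ are the words of the timetables $\tau T$, and we identify them with its cells.

\begin{lemma}\label{lem:rigid}
Let $T$ be a timetable.
\begin{enumerate}
\item[(a)] A full or almost full word belongs to only one timetable, and its stabilizer in $\calS_q$ is trivial. Hence every $\Aut(T)$-invariant function on the full, or almost full, words of $T$ extends uniquely to an $\calS_q$-invariant function on those of $\X_T$.
\item[(b)] If $T$ is connected, then $\Aut(T)$ acts freely on $[q]$.
\item[(c)] $T$ is a $G$-timetable if and only if $\Aut(T)$ has a subgroup isomorphic to $G$ that acts freely and transitively on $[q]$.
\end{enumerate}
\end{lemma}
\begin{proof}
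(a) Given $q-1$ columns, the entry of the last column in each row is the only team missing from that row. A permutation fixing $q-1$ columns fixes their $q-1$ distinct entries in the first row.

(b) Suppose that $\tau\in\Aut(T)$ fixes $j$, and let $\gamma(\ell)=j$. Since $\gamma$ is the only column of $T$ with $j$ in row $\ell$, we have $\tau\circ\gamma=\gamma$. So $\tau$ fixes all the teams that share a column with $j$, and by connectedness it is the identity.

(c) In a $G$-timetable, the left translations form such a subgroup. Conversely, such a subgroup identifies $[q]$ with $G$, and $T$ is the orbit of any one of its columns, which we take as $h$.
\end{proof}

Let $\Delta\subset\R^q$ be the standard simplex, and let $\lambda_j(\calA)$ be the length of $\calA_j$ in the first layer. The map $\lambda\colon\X_T\to\Delta$ is equivariant. It maps each closed full cell homeomorphically onto $\Delta$, and each closed almost full cell homeomorphically onto a facet. We fix an orientation of $\Delta$, give the facets the boundary orientation, and pull these orientations back by $\lambda$. The oriented boundary of a full word $w$ is then the sum of the $q$ words $w\setminus\gamma$, all with sign $+1$, and a permutation $\tau$ multiplies all orientations by $\sgn\tau$. For a function $b$ on almost full words, define a function on full words by
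\[
\delta b(w)=\sum_{\gamma\in w}b(w\setminus\gamma)\, .
\]
All functions on words will be integer-valued.

A continuous $\calS_q$-equivariant map $f\colon\X_T\to\R^q$ is \emph{admissible} if it meets $D$ only in the interiors of full cells. The inclusion of $\partial\Delta$ in $\R^q\setminus D$ is a homotopy equivalence. So the restriction of an admissible $f$ to the boundary of a full cell $w$ has a degree, which we denote by $\deg f(w)$. The map $\lambda$ is admissible, and $\deg\lambda$ is the constant function $1$.

\begin{lemma}\label{lem:modify}
Let $q\ge4$, let $f$ be admissible, and let $b$ be an $\calS_q$-invariant function on the almost full words of $\X_T$. There is an admissible map $f'$ that agrees with $f$ on the words of length at most $q-2$ and satisfies $\deg f'=\deg f-\delta b$. It can be chosen to avoid $D$ on every full cell on which its degree is zero.
\end{lemma}
\begin{proof}
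Choose one almost full cell $u$ in each orbit. It is a disk of dimension $q-2$, mapped by $f$ to $\R^q\setminus D$. Change $f$ in its interior by adding a map $S^{q-2}\to\R^q\setminus D$ of degree $-b(u)$. Carry this change to the other cells of the orbit by equivariance, which is possible by Lemma~\ref{lem:rigid}(a). A permutation acts with the same sign on the orientations of the cell and of the target, so the change on $\tau u$ has degree $-b(u)=-b(\tau u)$. The degree on the boundary of a full cell $w$ thus changes by $-\delta b(w)$. Now extend the map to one full cell in each orbit, with values in $\R^q\setminus D$ if the degree is zero, and use equivariance again.
\end{proof}

\begin{lemma}\label{lem:euler}
Let $G$ be a subgroup of $\Aut(T)$ that acts freely on $[q]$. Let $C$ and $C'$ be the groups of $G$-invariant functions on the full and on the almost full words of $T$, respectively.
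\begin{enumerate}
\item[(a)] There is an injective homomorphism $H^{q-1}(G;\Zt)\to C/\delta C'$ that maps $e(G)$ to the class of the constant function $1$.
\item[(b)] If $e(G)\ne0$, then every continuous $G$-equivariant map $\K_T\to\R^q$ meets $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The group $G$ acts freely on the columns, and hence on $\K_T$. As $\K_T$ is $(q-2)$-connected, it can be made contractible by attaching free orbits of cells of dimension at least $q$. It is therefore the $(q-1)$-skeleton of a model of $EG$, and the restriction
\[
H^{q-1}(G;\Zt)\longrightarrow H^{q-1}_G(\K_T;\Zt)
\]
is injective. With our orientations, equivariant cochains of degrees $q-1$ and $q-2$ with values in $\Zt$ are invariant functions on words, and the coboundary is $\delta$. So the group on the right is $C/\delta C'$.

The image of $e(G)$ is the Euler class of the vector bundle $\K_T\times_G(\R^q/D)$ over $\K_T/G$. This class is represented by the obstruction cocycle of any section that does not vanish on the $(q-2)$-skeleton. The section given by $\lambda$ yields the cocycle $1$, which proves (a). An equivariant map avoiding $D$ would give a nowhere vanishing section, which proves (b).
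\end{proof}

\begin{lemma}\label{lem:connected}
Let $T$ be connected and not listed. Then $q\ge4$, and there is an $\calS_q$-invariant function $b$ on the almost full words of $\X_T$ with $\delta b=1$. Consequently, some admissible map $\X_T\to\R^q$ avoids $D$ and agrees with $\lambda$ on the words of length at most $q-2$.
\end{lemma}
\begin{proof}
For $q\le3$, two rows of a timetable differ by a $q$-cycle, so every timetable is a $\Z_q$-timetable. Hence $q\ge4$. The group $G=\Aut(T)$ acts freely on $[q]$ by Lemma~\ref{lem:rigid}(b). If it is not transitive, then $e(G)=0$. If it is transitive, then it is not listed by Lemma~\ref{lem:rigid}(c), and $e(G)=0$ by the theorem of G\"u\c{c}l\"ukan and Yal\c{c}{\i}n. Lemmas~\ref{lem:euler}(a) and~\ref{lem:rigid}(a) provide $b$. For the last statement, apply Lemma~\ref{lem:modify} to $\lambda$.
\end{proof}

\subsection{Disconnected timetables}\label{sec:disconnected}
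Two blocks are \emph{isomorphic} if their timetables differ by a renaming of the teams.

\begin{lemma}\label{lem:disconnected}
Let $q$ be a power of a prime $p$, and let $T$ be disconnected and not listed. Then there is a continuous $\calS_q$-equivariant map $\X_T\to\R^q\setminus D$.
\end{lemma}
\begin{proof}
We define maps on each $\K_{\tau T}$ in terms of the blocks of $\tau T$. Equivariance will be clear, but we must check that the definitions agree on multi-divisions that follow several of these timetables.

\smallskip\noindent\emph{Case 1: the blocks are not all isomorphic.}
Fix one isomorphism type that occurs, and call the blocks of this type positive and the others negative. With $\one_B$ the indicator vector of $B$, set
\[
f=\lambda-2\sum_{B\text{ negative}}\Big(\min_{j\in B}\lambda_j\Big)\one_B\, .
\]
The term of $B$ is nonzero at $\calA$ only if all the columns of $T_B$ occur in the word of $\calA$. Then $B$ is a block, with the same columns, of every timetable that $\calA$ follows. So $f$ is well defined. If $f(\calA)\in D$, then $\lambda(\calA)$ has a constant value $a_B\ge0$ on each block $B$. The coordinates of $f(\calA)$ are $a_B$ on positive blocks and $-a_B$ on negative ones. They are all equal, so all the $a_B$ vanish, contradicting $\lambda(\calA)\in\Delta$.

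\smallskip
From now on, $T$ consists of $d\ge2$ copies of a connected $m\times r$ timetable $T_0$, and $r$ and $d$ are powers of $p$. Write $d=p^k$. We have $r\ge2$, since otherwise $T$ is a $(\Z_p)^k$-timetable. If $T_0$ is a $G$-timetable, then $T$ is a $\big(G\times(\Z_p)^k\big)$-timetable. As $T$ is not listed, either $T_0$ is not listed, or $T_0$ is a $G$-timetable with $G=\Z_9$ or $G=\Z_4\times\Z_4$.

Both cases use the following construction. Let $g\colon\X_{T_0}\to\R^r$ be admissible and equal to $\lambda$ on the words of length at most $r-2$. For a multi-division $\calA$ and a block $B$, let $t_B$ be the total duration of the columns of $T_B$. If $t_B>0$, let $\calA^B$ be obtained by keeping only these columns, in the same order, and dividing their durations by $t_B$. A bijection $B\to[r]$ lets us evaluate $g(\calA^B)\in\R^B$, and by equivariance the result does not depend on the bijection. Set
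\begin{equation}\label{eq:join}
f(\calA)=\big(t_B\,g(\calA^B)\big)_B=\lambda(\calA)+\sum_B t_B\,(g-\lambda)(\calA^B)\, ,
\end{equation}
where blocks with $t_B=0$ contribute $0$. This map is continuous on $\K_T$ because $g$ is bounded.

To see that $f$ is well defined on $\X_T$, note that the term of $B$ in the sum vanishes unless at least $r-1$ columns of $T_B$ occur in $\calA$. Any $r-1$ of these columns connect $B$. Indeed, draw an arc from $\gamma(1)$ to $\gamma(\ell)$ for all $\gamma\in T_B$ and $\ell\ge2$. This digraph is connected and all its in-degrees and out-degrees equal $m-1$, so it is strongly connected. Omitting a column $\gamma$ removes only the arcs leaving $\gamma(1)$, and every vertex still has a path to $\gamma(1)$. Thus, in any $\tau T$ followed by $\calA$, the set $B$ lies in one block. It is that block, since all blocks have size $r$, and it has the same columns by Lemma~\ref{lem:rigid}(a).

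\smallskip\noindent\emph{Case 2: $T_0$ is not listed.}
Take for $g$ the map of Lemma~\ref{lem:connected}. Some $t_B$ is positive, and $f(\calA)$ is not constant on that block.

\smallskip\noindent\emph{Case 3: $T_0$ is a $G$-timetable, with $G=\Z_9$ or $G=\Z_4\times\Z_4$.}
Here $\Aut(T_0)=G$ by Lemma~\ref{lem:rigid}. By Lemma~\ref{lem:divisible}, we can write $e(G)=pz$. Let $\psi$ be an invariant function on the full words of $T_0$ that represents the image of $z$ in Lemma~\ref{lem:euler}(a). Then $1-p\psi\in\delta C'$. Applying Lemma~\ref{lem:modify} to $\lambda$, we get a map $g$ as above with $\deg g=p\psi$. Put $(\psi_+,\psi_-)=(\psi,\psi)$ if $p=2$, and $(\psi_+,\psi_-)=(3\psi,0)$ if $p=3$.

We redefine $g$ inside one full cell $w$ of each orbit, and then equivariantly. Identify the cell with the standard simplex by $\lambda$. For each sign $s\in\{+1,-1\}$, choose $|\psi_s(w)|$ small balls in its interior, all of them disjoint. On such a ball, with center $y_0$, set $g(y)=s\one+L(y-y_0)$, where $L$ is a linear automorphism of the space of vectors with sum zero and $\det L$ has the sign of $\psi_s(w)$. The degrees on the boundaries of the balls add up to $p\psi(w)=\deg g(w)$. By Hopf's theorem, $g$ extends to the rest of the cell without meeting the diagonal.

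Consider the map $f$ of~\eqref{eq:join}. Since $g$ never takes the value $0$, neither does $f$. So $f(\calA)\in D$ if and only if every $t_B$ equals $1/d$ and every $\calA^B$ is the center of a ball, all with the same sign $s$. In particular, $f$ is admissible. Near such a point, use the $t_B$ and the points $y_B=\lambda(\calA^B)$ as coordinates. The component of $f$ in $\R^B$ is $st_B\one_B+t_BL_B(y_B-y_{0,B})$, while that of $\lambda$ is $t_By_B$. The $t_B$ account for $d-1$ dimensions, so the local degree of $f$ is $s^{d-1}\prod_B\sgn\det L_B$. Writing $w_B$ for the subword of $w$ formed by the columns of $T_B$, we obtain
\[
\deg f(w)=\prod_B\psi_+(w_B)+(-1)^{d-1}\prod_B\psi_-(w_B)\, .
\]

If $p=2$, then $d$ is even and $\deg f=0$. If $p=3$, then $\deg f(w)=3^d\prod_B\psi(w_B)$. In this case $9z=0$, because $|G|=9$, and so $9\psi=\delta\beta$ for some invariant $\beta$. For an almost full word $u$ whose missing column is in the block $B$, set
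\[
b(u)=\beta(u_B)\prod_{B'\ne B}\psi(u_{B'})\, .
\]
This function is invariant, and $\delta b(w)=9d\prod_B\psi(w_B)$. Since $9d=3^{k+2}$ and $k+2\le3^k=d$, the number $9d$ divides $3^d$. For both primes, therefore, $\deg f$ is the image under $\delta$ of an invariant function. Lemma~\ref{lem:modify} gives a map avoiding $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $T$ is a $G$-timetable with $G$ listed, and let agent $n$ be the birthday agent. For $i<n$ and $j\in[q]$, let $P_{ij}$ be the set of $\calA\in\K_T$ with $j\in c_i(\calA)$. It is closed, and it is nonempty because $G$ is transitive. Given $\varepsilon>0$, let $x_{ij}(\calA)$ be proportional to $\max\{0,\varepsilon-\dist(\calA,P_{ij})\}$, normalized by $\sum_jx_{ij}(\calA)=1$. The map with coordinates $\sum_{i<n}x_{ij}$ is continuous and $G$-equivariant. Since $e(G)\ne0$, Lemma~\ref{lem:euler}(b) gives a point at which all these coordinates equal $(n-1)/q$.

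Let $\varepsilon$ tend to $0$ and pass to a subsequence. We get $\calA\in\K_T$ and a nonnegative matrix $(x_{ij})$, with row sums $1$ and column sums $(n-1)/q$, such that $x_{ij}>0$ implies $j\in c_i(\calA)$. Let $j^*$ be the piece taken by the birthday agent, and let $a=\lfloor(n-1)/q\rfloor$. As in~\cite[Lemma~4]{IM}, consider the nonnegative matrices that vanish wherever $(x_{ij})$ does, with row sums $1$ and column sums in $[a,a+1]$. By total unimodularity, they form an integral polytope. A vertex minimizing the sum of column $j^*$ assigns $a$ agents to $j^*$, and $a$ or $a+1$ agents to each other piece. Adding the birthday agent to $j^*$ proves the first item. As she may take a preferred piece, $T$ is universal.

Suppose now that $T$ is not listed. It suffices to define the choice functions on $\X_T$. Indeed, if $P_j\subseteq\X_T$ is the compact set on which an agent prefers piece $j$, we extend her preferences by letting her choose the indices $j$ that minimize $\dist(\calA,P_j)$. If she is hungry on $\X_T$, we minimize $\dist(\calA,P_j)/\mu(\calA_j)\in[0,\infty]$ instead. In both cases the extension is closed, and in the second it is hungry.

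If $T$ is connected or $q$ is a prime power, Lemma~\ref{lem:connected} or Lemma~\ref{lem:disconnected} gives an equivariant map $f\colon\X_T\to\R^q\setminus D$. Let each of $q$ agents prefer the pieces $j$ that maximize $f_j(\calA)$. In an envy-free multi-division all pieces would be preferred, which means that $f(\calA)\in D$. If $T$ is connected, these agents are hungry. Indeed, $m\ge2$, so no piece is empty on a word of length at least $q-1$, and $f=\lambda$ on shorter words.

Finally, let $q$ not be a prime power. Avvakumov and Karasev~\cite[Theorem~4.3]{AK} give closed preferences of $q$ agents, over the divisions of one layer into $q$ possibly empty intervals, that admit no envy-free division. Let the agents apply these preferences to the first layer and ignore the others.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cyclic}]
The timetable is connected, so $\Aut(T)=\Z_q$ by Lemma~\ref{lem:rigid}(b). By Lemma~\ref{lem:rigid}(c), it is listed if and only if $\Z_q$ is.
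\end{proof}

\section{Identical monotone valuations}\label{sec:identical}
In this section and the next one, $m=q$. On a single layer, any number of agents with the same continuous valuation can be satisfied~\cite{AK2}, although this is false for choice functions. For Latin squares, identical valuations bring no such improvement.

\begin{theorem}\label{thm:identical}
For every $q\ge2$, there is a monotone Lipschitz valuation $v$ on the $q$-layered cake with the following property: if a multi-division follows a $q\times q$ timetable that is not listed, then its pieces do not all have the same value.
\end{theorem}

Hence, for $q$ agents with the valuation $v$, a Latin square is followed by an envy-free multi-division if and only if it is listed. The difficulty is that one piece occurs in many multi-divisions, belonging to many Latin squares, and must have the same value in all of them. We therefore treat all the squares together, replacing the line $D$ by an arrangement of subspaces.

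\subsection{Preliminaries}
We may assume that $q\ge4$ and that some timetable is not listed. A \emph{route} is a layered piece that occupies one layer at each time and never returns to a layer it has left. For $\sigma\in\calS_q$ and $x\in\Delta$, let $\calL(\sigma,x)$ be the route that spends its $i$-th period, of length $x_i$, in layer $\sigma(i)$. The routes form a complex of injective words whose letters are the layers.

A full word $w=(\gamma_1,\ldots,\gamma_q)$ defines permutations $\sigma_1,\ldots,\sigma_q$ by $\sigma_j(i)=\gamma_i^{-1}(j)$. With durations $x$, its $j$-th piece is $\calL(\sigma_j,x)$. The set $\Sigma(w)=\{\sigma_1,\ldots,\sigma_q\}$ determines $w$ up to a renaming of the teams. Let $\mathcal N$ be the family of the sets $\Sigma(w)$, where $w$ ranges over the full words of all timetables that are not listed. For $\Sigma\in\mathcal N$, let $E_\Sigma$ be the subspace of $\R^{\calS_q}$ formed by the vectors that are constant on $\Sigma$, and set
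\[
M=\R^{\calS_q}\setminus\bigcup_{\Sigma\in\mathcal N}E_\Sigma\, .
\]
Each $E_\Sigma$ has codimension $q-1$, so its complement is homotopy equivalent to $S^{q-2}$. The next lemma says that the degrees around the different subspaces are independent. Its homological part could be deduced from the Goresky--MacPherson formula~\cite{GM}; a direct proof is short.

\begin{lemma}\label{lem:arrangement}
The space $M$ is simply connected, and the inclusions induce an isomorphism
\[
\pi_{q-2}(M)\longrightarrow\bigoplus_{\Sigma\in\mathcal N}\pi_{q-2}\big(\R^{\calS_q}\setminus E_\Sigma\big)\cong\Z^{\mathcal N}\, .
\]
\end{lemma}
\begin{proof}
Any $q-1$ elements of a set $\Sigma\in\mathcal N$ determine the last one. So distinct $\Sigma$ and $\Sigma'$ share at most $q-2$ elements. The codimension of $E_\Sigma\cap E_{\Sigma'}$ is $|\Sigma\cup\Sigma'|-1$ if the two sets meet, and $2q-2$ otherwise. In both cases it is at least $q+1$.

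By general position, the complement of finitely many subspaces of codimension at least $k$ is $(k-2)$-connected. Let $U$ be the complement of all the pairwise intersections. Then $M$ is $(q-3)$-connected, $U$ is $(q-1)$-connected, and each $E_\Sigma\cap U$ is connected. The sets $E_\Sigma\cap U$ are disjoint closed submanifolds of $U$ with trivial normal bundles, and their complement is $M$. The Hurewicz theorem, the exact sequence of the pair, and the Thom isomorphism give
\[
\pi_{q-2}(M)\cong H_{q-2}(M)\cong H_{q-1}(U,M)\cong\bigoplus_{\Sigma\in\mathcal N}H_0(E_\Sigma\cap U)=\Z^{\mathcal N}\, .
\]
The generator indexed by $\Sigma$ is the boundary of a small normal disk of $E_\Sigma$. It has degree $\pm1$ around $E_\Sigma$ and degree $0$ around the other subspaces.
\end{proof}

Since $m=q$, all the pieces to be compared have length $1$. This makes monotonicity easy to obtain.

\begin{lemma}\label{lem:lipschitz}
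Let $Y$ be a compact set of layered pieces of length $1$, let $v\colon Y\to\R$ be continuous, and let $\varepsilon>0$. There is a monotone Lipschitz valuation that is, up to an additive constant, within $\varepsilon$ of $v$ on $Y$.
\end{lemma}
\begin{proof}
The function $v_K(\calL)=\min_{\calL'\in Y}\big(v(\calL')+K\dist(\calL,\calL')\big)$ is $K$-Lipschitz, and it converges to $v$ uniformly on $Y$ as $K\to\infty$. The valuation $v_K+K\mu$ is monotone and Lipschitz, and it equals $v_K+K$ on $Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:identical}}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
For a continuous function $v$ on routes, define
\[
\hat v\colon\Delta\to\R^{\calS_q},\quad\hat v(x)=\big(v(\calL(\sigma,x))\big)_{\sigma\in\calS_q}\, ,\qquad\text{and}\qquad f_v(\calA)=\big(v(\calA_1),\ldots,v(\calA_q)\big)\, .
\]
The map $f_v$ is equivariant. On a closed full cell $w$, parametrized by the durations, it is $\hat v$ followed by the projection onto the coordinates in $\Sigma(w)$. This projection is a homotopy equivalence from the complement of $E_{\Sigma(w)}$ to $\R^q\setminus D$. By compactness and Lemma~\ref{lem:lipschitz}, it suffices to find $v$ with $\hat v(\Delta)\subseteq M$.

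Start with the function $v$ that gives the length in the first layer. Then $f_v=\lambda$ and $\hat v(\partial\Delta)\subseteq M$. We keep this function on the routes with at most $q-2$ periods. By Lemmas~\ref{lem:connected} and~\ref{lem:rigid}(a), there is a single invariant function $b$, defined on the almost full words of all the timetables that are not listed, such that $\delta b=1$.

Let $F$ be the facet $x_q=0$ of $\Delta$. Each route with exactly $q-1$ periods equals $\calL(\sigma,x)$ for a unique $\sigma$ and a unique $x$ in the interior of $F$. So we may change $\hat v$ freely in the interior of $F$, and this defines $v$ on all these routes. Deleting the last column gives a bijection between $\mathcal N$ and the orbits of the almost full words under consideration. By the surjectivity in Lemma~\ref{lem:arrangement}, we can add to $\hat v|_F$ a map $S^{q-2}\to M$ whose effect on one word $u$ in each orbit is to add to $f_v$ a map of degree $-b(u)$. This is exactly the modification made in the proof of Lemma~\ref{lem:modify}.

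The new function $v$ is defined on all the routes with at most $q-1$ periods, so it determines $\hat v$ on $\partial\Delta$. For every full word $w$ with $\Sigma(w)\in\mathcal N$, the map $f_v$ avoids $D$ on the boundary of $w$ and has degree $1-\delta b(w)=0$ there. Thus $\hat v$ maps $\partial\Delta$ to $M$, with degree zero around each $E_\Sigma$. By the injectivity in Lemma~\ref{lem:arrangement}, it extends to a map $\Delta\to M$. Each route with $q$ periods equals $\calL(\sigma,x)$ for a unique $\sigma$ and a unique interior point $x$ of $\Delta$. The extension therefore defines $v$ continuously on the remaining routes.
\end{proof}

\section{Additive valuations}\label{sec:additive}
For large teams, the classification of Latin squares remains valid under additive valuations.

\begin{theorem}\label{thm:teams}
For every $q\ge2$ and every sufficiently large $n$, there are $n$ agents with additive valuations on the $q$-layered cake such that no envy-free multi-division follows a $q\times q$ timetable that is not listed.
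\end{theorem}

For individuals, that is, when $n=q$, we obtain the following.

\begin{theorem}\label{thm:individuals}
Let $Q$ be a nontrivial finite group that is not listed. There is a number $q_0$ with the following property. If a finite group $G$ of order $q\ge q_0$ has a quotient isomorphic to $Q$, then there are $q$ agents with additive valuations on the $q$-layered cake such that no envy-free multi-division follows the Cayley table of $G$.
\end{theorem}

\begin{corollary}\label{cor:individuals}
Consider instances with additive valuations and $m=q=n$.
\begin{itemize}
\item For each prime $p$, and for all but finitely many finite abelian $p$-groups $G$, the Cayley table of $G$ is followed by an envy-free multi-division in every instance if and only if $G$ is listed.
\item The set of integers $q$ for which the cyclic timetable fails in some instance has natural density one. It contains all sufficiently large powers of each prime.
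\end{itemize}
\end{corollary}

\subsection{Imitating a valuation by an additive population}
A multi-division of the $q$-layered cake into $q$ pieces has \emph{at most $k$ changes} if $[0,1]$ can be cut into $k+1$ intervals, during each of which every piece stays in a single layer.

\begin{lemma}\label{lem:crowd}
Let $v$ be a Lipschitz valuation on the $q$-layered cake, let $k\ge0$, and let $\eta>0$. For every sufficiently large $n$, there are $n$ agents with additive valuations such that the following holds. If $\calA$ has at most $k$ changes and
\[
v(\calA_j)\ge\frac1q\sum_{j'=1}^qv(\calA_{j'})+\eta\, ,
\]
then $\calA_j$ is the only preferred piece of more than $\lceil n/q\rceil$ agents.
\end{lemma}
\begin{proof}
Let $K$ be a Lipschitz constant of $v$. Choose $N$ with $2kK/N\le\eta/4$, and cut $[0,1]$ into $N$ equal slots. A \emph{path} is a sequence $s\in[q]^N$, and $v(s)$ denotes the value of the piece that occupies layer $s_i$ during slot $i$. Two paths are \emph{disjoint} if they differ in every coordinate. A \emph{frame} is a set of $q$ pairwise disjoint paths. A matrix $\omega\in(0,1)^{N\times q}$ gives each path the weight $\omega(s)=\sum_i\omega_{i,s_i}$, and the \emph{winner} of a frame is its heaviest path.

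Each pair $\{s,s'\}$ of disjoint paths defines a hyperplane $\omega(s)=\omega(s')$. Distinct pairs define distinct hyperplanes, because the two paths are the positive and the negative part of the normal vector. These hyperplanes cut the open cube into chambers, on each of which every frame has a unique and constant winner. Let $\nu_0$ be the probability distribution on chambers given by the volume. Under $\nu_0$, each path of a frame wins with probability $1/q$, since the $q$ weights of a uniformly random matrix are independent and identically distributed.

Given disjoint paths $s$ and $s'$, take the matrix with entries $1/2$ along $s$ and $s'$, and $1/4$ elsewhere. Move it slightly within the hyperplane of $\{s,s'\}$ so that it lies on no other hyperplane. Let $C(s,s')$ and $C(s',s)$ be the two chambers adjacent to this point, with $\omega(s)>\omega(s')$ on the first. In a frame containing both paths, $s$ wins on $C(s,s')$ and $s'$ wins on $C(s',s)$. In every other frame, the two chambers have the same winner. Write $[C]$ for the unit mass at a chamber $C$, and set
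\[
\nu=\nu_0+\varepsilon\sum_{(s,s')}\big(v(s)-v(s')\big)\,[C(s,s')]\, ,
\]
where the sum is over the ordered pairs of disjoint paths. The sum has total mass zero, so $\nu$ is a probability distribution for small $\varepsilon>0$. In a frame $\Phi$, the contributions of $(s,s')$ and $(s',s)$ cancel unless both paths belong to $\Phi$. Therefore a path $s\in\Phi$ wins with probability exactly
\[
\frac1q+\varepsilon\sum_{s'\in\Phi}\big(v(s)-v(s')\big)\, .
\]
Approximating $\nu$ by a rational distribution, we get $\kappa>0$ and a list of $J$ matrices, with repetitions, that has the following property. In any frame, a path whose value exceeds the average of the frame by at least $\eta/2$ is the unique winner for at least $(1/q+\kappa)J$ matrices of the list.

We now define the agents. Let $n'=\lfloor n/J\rfloor$, and cut each slot into $n'$ equal subslots. For each $a\in[n']$ and each matrix $\omega$ in the list, create an agent whose density in layer $\ell$ is $\omega_{i,\ell}$ on the $a$-th subslot of slot $i$, for all $i$, and zero elsewhere. The remaining agents, fewer than $J$, get arbitrary additive valuations.

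Let $\calA$ and $j$ be as in the statement. For all but at most $k$ values of $a$, no change occurs inside an $a$-th subslot. For such an $a$, the layers occupied by the pieces during these subslots form a frame $\{s^1,\ldots,s^q\}$. The piece associated with $s^{j'}$ differs from $\calA_{j'}$ in at most $k$ slots, so $|v(s^{j'})-v(\calA_{j'})|\le2kK/N\le\eta/4$. Hence $v(s^j)$ exceeds the average of the frame by at least $\eta/2$. The number of agents whose only preferred piece is $\calA_j$ is thus at least
\[
(n'-k)J\Big(\frac1q+\kappa\Big)\ge\big(n-(k+1)J\big)\Big(\frac1q+\kappa\Big)\, ,
\]
which exceeds $\lceil n/q\rceil$ when $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:teams}]
Let $v$ be the valuation of Theorem~\ref{thm:identical}. The multi-divisions that follow a timetable that is not listed form a compact set. So there is $\eta>0$ such that each of them has a piece whose value exceeds the average by at least $\eta$. Apply Lemma~\ref{lem:crowd} with $k=q-1$. That piece cannot receive all the agents who prefer only it.
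\end{proof}

\subsection{From teams to individuals}
The idea is to let the cosets of a normal subgroup play the role of large teams. We add a stretch of time that uses up all the extra cuts and cannot transfer value from one coset to another.

\begin{proof}[Proof of Theorem~\ref{thm:individuals}]
Let $r=|Q|$, let $\varphi\colon G\to Q$ be a surjective homomorphism, and assume $q>r$. Index the layers and the pieces by $G$. A step function $g$ with values in $G$ defines a multi-division in which piece $j$ occupies layer $g(t)^{-1}j$ at time $t$. Every multi-division following the Cayley table arises in this way from a function with at most $q-1$ jumps. We use the same notation for a cake whose layers are indexed by $Q$.

\smallskip\noindent\emph{Step 1: a population on the quotient.}
Let $Y$ be the space of step functions $[0,1]\to Q$ with at most $r-1$ jumps; values may now be repeated. It is a finite cell complex of dimension $r-1$, with one cell for each sequence of successive values, and $Q$ acts freely on it. The Euler class of the bundle $Y\times_Q(\R^Q/D)$ is a pullback of $e(Q)=0$. Since the dimension of $Y$ equals the rank of the bundle, this class is the only obstruction to a nowhere vanishing section. So there is a $Q$-equivariant map $f\colon Y\to\R^Q\setminus D$.

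A function $y\in Y$ is determined by its piece indexed by the identity $1\in Q$, and this correspondence is a homeomorphism. Give this piece the value $f_1(y)$. Piece $j$ of $y$ is piece $1$ of $j^{-1}y$, so its value is $f_1(j^{-1}y)=f_j(y)$. Hence the $r$ pieces of $y$ never have equal values. By compactness and Lemmas~\ref{lem:lipschitz} and~\ref{lem:crowd}, if $q$ is large enough in terms of $Q$, there are additive valuations $v_1,\ldots,v_q$ on the $r$-layered cake with this property: for every $y\in Y$, some piece of $y$ is the only preferred piece for more than $q/r$ of them.

\smallskip\noindent\emph{Step 2: using up $q-r$ cuts.}
Let $V\subset\R^G$ be the space of vectors with sum zero on each fiber of $\varphi$. It has dimension $q-r$, and it is invariant under the action $(g\cdot z)_j=z_{g^{-1}j}$. We claim that there is a polynomial map $\theta\colon[0,1]\to V$ such that
\[
\Theta(g)=\int_0^1g(t)\cdot\theta(t)\,dt
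\]
is nonzero for every step function $g\colon[0,1]\to G$ with fewer than $q-r$ jumps.

Let $\mathcal P$ be the space of polynomial maps to $V$ of degree less than $q-r$. Fix $k<q-r$ and the $k+1$ successive values of $g$. For any jump times $0<t_1<\cdots<t_k<1$, the integrals of $\theta\in\mathcal P$ over the $k+1$ intervals can be prescribed arbitrarily, by interpolating its antiderivative. So the linear map $\theta\mapsto\Theta(g)$ is onto $V$. The tuples $(\theta,t_1,\ldots,t_k)$ with $\Theta(g)=0$ therefore form a manifold of dimension $\dim\mathcal P+k-(q-r)<\dim\mathcal P$, whose projection to $\mathcal P$ has measure zero. There are finitely many choices of $k$ and of the values, and the claim follows.

\smallskip\noindent\emph{Step 3: the instance.}
After rescaling, let the time interval be $[0,2]$. On $[0,1]$, every agent has the density $\theta_\ell(t)+c$ in layer $\ell$, where the constant $c$ makes all these densities nonnegative. On $[1,2]$, the density of agent $i$ in layer $\ell$ is that of $v_i$ in layer $\varphi(\ell)$, shifted by one unit of time.

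Let $g\colon[0,2]\to G$ have at most $q-1$ jumps. Write $\Theta$ for $\Theta(g|_{[0,1]})$, and let $\mathcal B$ be the multi-division of the $r$-layered cake given by $y(t)=\varphi(g(1+t))$. The value of piece $j$ for agent $i$ is
\[
\Theta_j+c+v_i(\mathcal B_{\varphi(j)})\, .
\]
Suppose that this multi-division is envy-free, so that each piece goes to one agent. If $\varphi(j)=\varphi(j')$, the owners of $j$ and $j'$ do not envy each other, whence $\Theta_j=\Theta_{j'}$. Since $\Theta\in V$, this forces $\Theta=0$. By Step~2, the function $g$ has at least $q-r$ jumps in $(0,1)$, and so $y\in Y$. Moreover, if agent $i$ owns piece $j$, then $\mathcal B_{\varphi(j)}$ is a preferred piece of $\mathcal B$ for $v_i$. This assigns exactly $q/r$ agents to each piece of $\mathcal B$, all to preferred pieces, contrary to Step~1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:individuals}]
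A nontrivial finite abelian $p$-group that is not listed has one of the following quotients: $\Z_8$ or $\Z_4\times\Z_4\times\Z_2$ if $p=2$; $\Z_{27}$ or $\Z_9\times\Z_3$ if $p=3$; and $\Z_{p^2}$ if $p\ge5$. None of them is listed. The first item thus follows from Theorems~\ref{thm:main} and~\ref{thm:individuals}, and it implies the statement about prime powers.

For distinct primes $p$ and $p'$, Theorem~\ref{thm:individuals} with $Q=\Z_{pp'}$ shows that the cyclic timetable fails for all large multiples of $pp'$. So, for every $N$, it fails for all large $q$ having two distinct prime factors below $N$. The density of the other integers tends to $0$ as $N\to\infty$, because the sum of the reciprocals of the primes diverges.
\end{proof}

\section{Concluding remarks}\label{sec:concluding}
We end with a comment on the freedom given to the director and with the questions that our methods leave open.

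\paragraph{The order of the periods.}
Choosing the durations alone is never enough for a connected timetable with $q\ge4$. Fix a full word $w=(\gamma_1,\ldots,\gamma_q)$. If $\tau$ maps $w\setminus\gamma_2$ to $w\setminus\gamma_i$ with $i\ne2$, then $\tau\in\Aut(T)$ fixes $\gamma_1$ or $\gamma_q$. It is then the identity by Lemma~\ref{lem:rigid}(b), which is absurd. So the indicator function $b$ of the orbit of $w\setminus\gamma_2$ satisfies $\delta b(w)=1$, and Lemma~\ref{lem:modify} gives closed preferences for which the order $w$ fails.

On the other hand, a few orders may suffice. For the cyclic timetable with $q=4$, name the columns $0,1,2,3$. The twelve words obtained by deleting a letter from $0123$, $0213$, or $0321$ fall into six pairs, the words of a pair being translates of each other. For an invariant $b$, the sum of $\delta b$ over these three orders is therefore even, and $\delta b$ cannot equal $1$ on all of them. The Euler class is thus nonzero on the subcomplex spanned by their translates, and the proof of Theorem~\ref{thm:main} shows that one of these three orders always works. We do not know how many orders are needed in general.

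\paragraph{Individuals with additive valuations.}
Theorem~\ref{thm:individuals} needs a large group with a small quotient outside the list. It says nothing about six agents and the table of $\Z_6$, about the groups $\Z_{p^2}$ with $p\ge5$, or about Latin squares that are not group tables. Is there a Latin square outside the list that works for any $q$ agents with additive valuations?

\paragraph{Fewer layers and other divisions.}
Sections~\ref{sec:identical} and~\ref{sec:additive} rely on the equality $m=q$, which gives all pieces the same length. When $m<q$, monotonicity is a real constraint, and for $m=1$ it makes every $q$ work. It would be interesting to classify the timetables that work for monotone valuations when $1<m<q$. Finally, our counterexamples concern only multi-divisions that follow a timetable. They do not exclude other feasible and contiguous multi-divisions, and so they do not answer the existence question of Hosseini, Igarashi, and Searns.

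\begin{thebibliography}{99}

\bibitem{AS} T.~Adams and E.~Segal-Halevi. Perpetually fair assignments via balanced sequences of permutations. arXiv:2602.21687, 2026.

\bibitem{Asada} M.~Asada, F.~Frick, V.~Pisharody, M.~Polevy, D.~Stoner, L.~H. Tsang, and Z.~Wellner. Fair division and generalizations of Sperner- and KKM-type results. \emph{SIAM Journal on Discrete Mathematics}, 32:591--610, 2018.

\bibitem{AK} S.~Avvakumov and R.~Karasev. Envy-free division using mapping degree. \emph{Mathematika}, 67:36--53, 2021. Corrected version: arXiv:1907.11183.

\bibitem{AK2} S.~Avvakumov and R.~Karasev. Equipartition of a segment. \emph{Mathematics of Operations Research}, 48:194--202, 2023.

\bibitem{BW} A.~Bj\"orner and M.~Wachs. On lexicographically shellable posets. \emph{Transactions of the American Mathematical Society}, 277:323--341, 1983.

\bibitem{BZ} P.~V.~M. Blagojevi\'c and G.~M. Ziegler. Convex equipartitions via equivariant obstruction theory. \emph{Israel Journal of Mathematics}, 200:49--77, 2014.

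\bibitem{tD} T.~tom Dieck. \emph{Transformation Groups}. De Gruyter, 1987.

\bibitem{Far} F.~D. Farmer. Cellular homology for posets. \emph{Mathematica Japonica}, 23:607--613, 1978/79.

\bibitem{Gale} D.~Gale. Equilibrium in a discrete exchange economy with money. \emph{International Journal of Game Theory}, 13:61--64, 1984.

\bibitem{GM} M.~Goresky and R.~MacPherson. \emph{Stratified Morse Theory}. Springer, 1988.

\bibitem{GY} A.~G\"u\c{c}l\"ukan and E.~Yal\c{c}{\i}n. The Euler class of a subset complex. \emph{Quarterly Journal of Mathematics}, 61:43--68, 2010.

\bibitem{HIS} H.~Hosseini, A.~Igarashi, and A.~Searns. Fair division of time: Multi-layered cake cutting. In \emph{Proceedings of IJCAI}, pages 182--188, 2020.

\bibitem{IM} A.~Igarashi and F.~Meunier. Envy-free division of multi-layered cakes. arXiv:2106.02262, 2021.

\bibitem{JPZ} D.~Joji\'c, G.~Panina, and R.~\v{Z}ivaljevi\'c. Splitting necklaces, with constraints. \emph{SIAM Journal on Discrete Mathematics}, 35:1268--1286, 2021.

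\bibitem{KRS} Y.~Kawase, B.~Roy, and M.~A. Sanpui. Resource allocation under the Latin square constraint. arXiv:2501.06506, 2025.

\bibitem{McG} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.

\bibitem{MZ} F.~Meunier and S.~Zerbib. Envy-free cake division without assuming the players prefer nonempty pieces. \emph{Israel Journal of Mathematics}, 234:907--925, 2019.

\bibitem{PZ} G.~Panina and R.~\v{Z}ivaljevi\'c. Envy-free division via configuration spaces. arXiv:2102.06886, 2021.

\bibitem{RW} V.~Reiner and P.~Webb. The combinatorics of the bar resolution in group cohomology. \emph{Journal of Pure and Applied Algebra}, 190:291--327, 2004.

\bibitem{San} M.~A. Sanpui. Fair division of multi-layered cakes. arXiv:2208.00726, 2022.

\bibitem{SH} E.~Segal-Halevi. Fairly dividing a cake after some parts were burnt in the oven. In \emph{Proceedings of AAMAS}, pages 1276--1284, 2018.

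\bibitem{Vol} A.~Yu. Volovikov. On a topological generalization of the Tverberg theorem. \emph{Mathematical Notes}, 59:324--326, 1996.

\end{thebibliography}

\end{document}
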